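# Exact Message Invariance on Every Graph via a Rank Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch training of graph neural networks needs the embeddings of neighbors outside the batch. Shi et al. (2025) call a map *message-invariant* if it recovers these embeddings from the in-batch ones without knowing the weights. They establish such maps under graph symmetry or for linear networks. We ask how large a batch must be when neither simplification is available.

Consider a graph convolutional network with GELU or erf activation, non-increasing hidden widths, $p$ parameters and embedding width $d$. Let $\rho(\mathcal B)$ be the rank of the rows of the normalized adjacency matrix indexed by a batch $\mathcal B$. On every undirected graph and for almost all features, we prove a sharp threshold. If $d\rho(\mathcal B)>p$, the in-batch embeddings determine those of *all* nodes, for almost all weights. If $d\rho(\mathcal B)<p$, they determine no node outside the row span of the batch. For erf, we also find the threshold for *all* weights within a factor of two. Except for copying between twin nodes, the recovering map is never linear or piecewise polynomial.

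## 1 Introduction

Graph neural networks (GNNs) compute a node embedding from a neighborhood that grows exponentially with depth. Subgraph sampling avoids this *neighbor explosion* by keeping only a mini-batch, at the price of losing the messages that enter it from outside.

Shi et al. (2025) restore these messages through *message invariance*: the out-of-batch embeddings should be a fixed function $g$ of the in-batch embeddings, whatever the weights. Their method, topological compensation (TOP), fits a linear $g$, and their convergence analysis assumes an exact one. They exhibit an exact $g$ for linear GNNs, and for batches that contain an indistinguishable copy of each outside neighbor. As they note, continuous features rarely provide such copies.

This leaves a basic question. *For a nonlinear GNN with continuous features, which batches admit an exact $g$?* An outside neighbor may depend on features that no in-batch node ever sees, so one might expect only nearly complete batches to qualify. However, $g$ may depend on the graph and the features. It only has to learn the weights from the batch.

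In this paper, we show that it can do so as soon as the batch holds more independent numbers than there are weights. For $L$ layers of width $d$ and feature dimension $d_0$, the condition is
$$\rho(\mathcal B)>d_0+(L-1)d,$$
and the reverse strict inequality rules out recovery beyond the row span of the batch (Theorem 4.2). The graph enters only through the rank $\rho(\mathcal B)$. If no null set of weights may be discarded, the threshold for erf is the number of weights feeding one output coordinate, up to a factor of two (Theorem 4.3). We further show that an exact $g$ is transcendental (Theorem 5.1) and that ReLU has no such threshold (Proposition 5.2).

The main obstacle is neighbor explosion itself. The receptive fields of the batch overlap, and each may cover the whole graph, so the nodes cannot be treated as independent samples. We replace this missing independence by the algebraic independence of neurons.

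## 2 Related Work

In this section, we review the closest results and the origins of our tools.

**Subgraph sampling.** Cluster-GCN (Chiang et al., 2019) drops outside messages, and GAS (Fey et al., 2021) uses stored ones. Shi et al. (2025, Appendix E) obtain exact invariance for discrete features, with a batch size that grows with the number of distinct embeddings. Exact compression by color refinement (Bollen et al., 2023) also relies on repeated embeddings. Our results need none.

**Identification from finitely many samples.** Fefferman (1994) and Vlačić and Bölcskei (2021) recover a network from its entire input–output map. For an analytic model with $p$ parameters, Sontag (1996; 2002) shows that $p+1$ generic experiments identify a given response, and that $2p+1$ identify all responses simultaneously. Amir et al. (2023) and Alberti et al. (2026) extend this principle. Grohs and Trödler (2026) use it to identify tanh networks from $2p+1$ samples, and Sarangi et al. (2026) study probes that also reveal hidden layers.

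These arguments vary each experiment separately, whereas transductive learning supplies one feature matrix shared by all nodes. We keep Sontag's dimension count but must prove anew that each node contributes independent constraints. Theorem 4.2 also replaces $p+1$ by $\lfloor p/d\rfloor+1$. For the related question of interpolation by feedforward networks, Madden (2024) determines the number of neurons within a factor of two.

**Functional transcendence.** Lemma A.1 adapts the argument of Ax (1971) to the error function, and Blázquez-Sanz et al. (2021) give a general framework for such inequalities. Our quantity $\delta_k$ is a predimension in the sense of Zilber (2005). Kojelis and Lutz (2026) connect Schanuel's conjecture to a different GNN question, the simulation of color refinement.

## 3 Preliminaries

We fix the graph notation in Section 3.1 and the model in Section 3.2.

### 3.1 Notations

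Let $\mathcal G$ be an undirected graph on $n$ nodes $\mathcal V$, with adjacency matrix $A$ and degree matrix $D$. Put $\widetilde A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$. For a nonempty batch $\mathcal B$, let $\mathcal N_{\mathcal B}$ consist of $\mathcal B$ and its neighbors, and let $\mathcal N^c_{\mathcal B}=\mathcal N_{\mathcal B}\setminus\mathcal B$. A node or node set in a subscript selects rows. Define
$$\rho(\mathcal B)=\operatorname{rank}\widetilde A_{\mathcal B},\qquad \operatorname{cl}(\mathcal B)=\{v:\rho(\mathcal B\cup\{v\})=\rho(\mathcal B)\}.$$
Two nodes are *twins* if their closed neighborhoods coincide. "Null" and "almost every" refer to Lebesgue measure.

### 3.2 Graph Convolutional Networks

We use the graph convolutional network (GCN) of Kipf and Welling (2017):
$$H^{(0)}=X\in\mathbb R^{n\times d_0},\qquad P^{(k)}=\widetilde AH^{(k-1)}W^{(k)},\qquad H^{(k)}=\sigma(P^{(k)}),\qquad 1\le k\le L.$$
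The matrix $W^{(k)}$ has $p_k=d_{k-1}d_k$ entries. The weights together form $\mathcal W\in\mathbb R^p$, where $p=\sum_kp_k$. We assume $d_1\ge\dots\ge d_L$, while $d_0$ is arbitrary.

Unless stated otherwise, $\sigma$ is $\operatorname{erf}$ or $\operatorname{GELU}(x)=\frac x2(1+\operatorname{erf}(x/\sqrt2))$. These satisfy, respectively,
$$\sigma(-x)=-\sigma(x)\qquad\text{and}\qquad\sigma(-x)=\sigma(x)-x.\tag{1}$$

## 4 The Threshold for Message Invariance

In this section, we state the threshold for almost all weights (Section 4.1) and for all weights (Section 4.2). Section 4.3 gives a case study. The proofs are in Appendices A–C.

### 4.1 Message Invariance for Almost All Weights

**Definition 4.1.** Fix $\mathcal G$ and $X$. A batch $\mathcal B$ *determines* a node $v$ on $\Theta\subseteq\mathbb R^p$ if some map $g$ satisfies $H^{(L)}_v=g(H^{(L)}_{\mathcal B})$ for all $\mathcal W\in\Theta$. The batch is *message-invariant on* $\Theta$ if it determines every $v\in\mathcal N_{\mathcal B}^c$.

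The case $\Theta=\mathbb R^p$ is the notion of Shi et al. at layer $L$. Earlier layers are covered by truncating the network.

**Theorem 4.2.** *For every graph and almost every $X$, the following hold for all batches $\mathcal B$.*

1. *If $d_L\rho(\mathcal B)>p$, then $\mathcal B$ determines every node of the graph on a set of weights with null complement.*
2. *If $d_L\rho(\mathcal B)<p$, then $\mathcal B$ determines no node outside $\operatorname{cl}(\mathcal B)$ on any set of weights of positive measure.*

Excluding $\operatorname{cl}(\mathcal B)$ is necessary. If $\widetilde A_v=R\widetilde A_{\mathcal B}$ and $\sigma=\operatorname{erf}$, then $H_v^{(L)}=\sigma(R\sigma^{-1}(H^{(L)}_{\mathcal B}))$. Such a node has all its neighbors in $\mathcal N_{\mathcal B}$. Hence part 2 rules out message invariance whenever some node lies at distance two from $\mathcal B$.

Both outcomes occur at equality. Take $L=d_0=d_1=|\mathcal B|=1$. The injective erf reveals the weight. GELU is two-to-one near its minimum, and a node that is not a twin generically distinguishes the two preimages.

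Training avoids the exceptional null set. For an analytic loss and all but finitely many step sizes, a gradient step has a Jacobian determinant that is not identically zero, so preimages of null sets are null. From an initialization with a density, every iterate therefore almost surely lies in the set of part 1.

### 4.2 Message Invariance for All Weights

Let $q=p-d_{L-1}(d_L-1)$ be the number of weights feeding one column of $H^{(L)}$.

**Theorem 4.3.** *Let $\sigma=\operatorname{erf}$. For every graph and almost every $X$, the following hold for all batches $\mathcal B$.*

1. *If $\rho(\mathcal B)\ge2q$, then $\mathcal B$ determines every node on all of $\mathbb R^p$.*
2. *If $\rho(\mathcal B)<q$, then $\mathcal B$ determines no node outside $\operatorname{cl}(\mathcal B)$ on $\mathbb R^p$.*

### 4.3 A Case Study

Pairwise non-adjacent nodes index a positive diagonal submatrix of $\widetilde A$. By Turán's theorem,
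$$\frac{|\mathcal B|}{1+\bar\Delta}\le\rho(\mathcal B)\le|\mathcal B|,$$
where $\bar\Delta$ is the average degree inside the batch. The upper bound is attained whenever $A+I$ is invertible.

Take two layers with widths $128\to256\to256$, so that $p/d_L=384$ and $q=33{,}024$. On a graph of any size, any $385$ pairwise non-adjacent nodes determine all embeddings for almost all features and weights. A batch of $383$ nodes determines nothing beyond its row span. For erf, rank $66{,}048$ suffices for all weights, and rank below $33{,}024$ does not.

## 5 Consequences for Topological Compensation

In this section, we examine the form of $g$ and the role of the activation. The proofs are in Appendix D.

**Theorem 5.1.** *For every graph and almost every $X$, the following holds. If $v\notin\mathcal B$ has no twin in $\mathcal B$, then no semialgebraic $g$ satisfies $H_v^{(L)}=g(H^{(L)}_{\mathcal B})$ on a set of weights of positive measure.*

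Semialgebraic maps include linear maps, rational maps and ReLU networks. Thus TOP's linear model of the outside embeddings is exact precisely when every outside neighbor has a twin in the batch.

**Proposition 5.2.** *Let $\sigma=\operatorname{ReLU}$ and $d_0,\dots,d_{L-1}\ge2$. For every graph, batch $\mathcal B$ and node $v\notin\operatorname{cl}(\mathcal B)$, there is a nonempty open set of $X$ for which $\mathcal B$ does not determine $v$ on any set of weights with null complement.*

## 6 Conclusion

For GELU and erf GCNs with generic features, exact message invariance requires neither symmetry nor linearity. It is decided by comparing one adjacency rank with the number of parameters. The resulting transformation is transcendental, and it remains open how cheaply it can be evaluated.

## A Background for the Proofs

### A.1 Merging Twins

Twins have equal rows and equal columns in $\widetilde A$. Hence $\widetilde A=JA'J^\top$, where $J$ is the indicator matrix of the twin classes and $A'$ is symmetric. Put $\Lambda=J^\top J$ and $S=A'\Lambda$. In every layer $k\ge1$, the embeddings of the classes are those of a GCN with propagation matrix $S$ and features $\Lambda^{-1}J^\top X$.

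This feature map is linear and onto, so preimages of null sets are null. The ranks $\rho$ are unchanged. From now on, nodes are twin classes, $S$ replaces $\widetilde A$, and $N=nd_0$. We have:

- **(S1)** The rows of $S$ are pairwise non-proportional, and no row of $S$ or $S^2$ is zero.
- **(S2)** For every node set $T$, both the rows and the columns of $S$ indexed by $T$ have rank $\rho(T)$.
- **(S3)** $S$ is self-adjoint for the inner product $x^\top\Lambda y$.

For (S1), note that $S$ is nonnegative with positive diagonal and distinct row supports. The other two properties follow from the symmetry of $A'$.

We use two standard facts. First, a nonzero real-analytic function has a null zero set. Second, the common zero set of finitely many analytic functions on an open set is a countable union of analytic submanifolds. With Sard's theorem, the second fact gives:

- **(Sub)** If the projection of such a zero set to the $X$-coordinates is not null, then the set contains an analytic submanifold on which this projection is a submersion.

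All manifolds $M$ below are shrunk to coordinate balls.

### A.2 A Transcendence Inequality

Let $K$ be the fraction field of the complex-valued real-analytic functions on $M$. Write $\operatorname{td}$ for transcendence degree, over $\mathbb C$ unless indicated otherwise.

**Lemma A.1.** *Let $a_1,\dots,a_m$ be nonconstant real analytic functions on $M$, with $a_i\ne\pm a_j$ for $i\neq j$. Let $E\subseteq K$ be a finitely generated field over $\mathbb C$. Suppose that $E$ contains all $a_i$, all $\sigma(a_i)$, and $r$ functions with $K$-linearly independent gradients. Then $\operatorname{td}E\ge m+r$.*

We work in the space $\Omega$ of Kähler differentials of $K/\mathbb C$ and use three classical facts (Ax, 1971; Rosenlicht, 1976).

- Elements of $K$ are algebraically independent if and only if their differentials are $K$-linearly independent.
- Each derivation $\partial$ of $K/\mathbb C$ induces an additive map on $\Omega$ with $\mathcal L_\partial(f\,dg)=\partial f\,dg+f\,d(\partial g)$.
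- If $\sum_j\beta_j\,du_j/u_j+dv=0$ and the $\beta_j\in\mathbb C$ are $\mathbb Q$-linearly independent, then every $u_j$ is constant.

*Proof.* After rescaling the $a_i$ in the GELU case, $E$ contains $h_i=\int_0^{a_i}e^{-t^2}dt$. Put
$$y_i=e^{-a_i^2},\qquad \eta_i=\frac{dy_i}{y_i}+d(a_i^2),\qquad\omega_i=dh_i-y_i\,da_i-h_i\eta_i .$$
Order the indices so that $a_1^2,\dots,a_\lambda^2$ form a basis of the $\mathbb Q$-span of all $a_i^2$ modulo constants. Every $\eta_i$ is then a rational combination of $\eta_1,\dots,\eta_\lambda$. Moreover, $E'=E(y_1,\dots,y_m)$ satisfies $\operatorname{td}E'\le\operatorname{td}E+\lambda$.

The $K$-span of $dE'$ has dimension $\operatorname{td}E'$. On this span, the $K$-linear map $df\mapsto\nabla f$ has rank at least $r$ and kills all $\eta_i$ and $\omega_i$. It therefore suffices to show that $\eta_1,\dots,\eta_\lambda,\omega_1,\dots,\omega_m$ are $K$-linearly independent.

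Direct computation gives, for each coordinate derivation $\partial$,
$$\mathcal L_\partial\eta_i=\mathcal L_\partial\omega_i=0,\qquad d\eta_i=0,\qquad d\omega_i=\eta_i\wedge\omega_i .$$
Applying the $\mathcal L_\partial$ to a shortest relation with one coefficient equal to $1$ shows that $K$-dependence among these forms implies $\mathbb C$-dependence.

Suppose $\sum_{k\le\lambda}b_k\eta_k=0$ with $0\ne b\in\mathbb C^\lambda$. Write $b_k=\sum_jn_{kj}\beta_j$, with integers $n_{kj}$ and $\mathbb Q$-independent $\beta_j$. The third fact makes each $\prod_ky_k^{n_{kj}}$ constant, contradicting the choice of basis. So $\eta_1,\dots,\eta_\lambda$ are independent. Every $\eta_i$ is nonzero, because $a_i^2$ is nonconstant.

It remains to show that
$$\mathcal C=\Big\{c\in\mathbb C^m:\sum_ic_i\omega_i\in\operatorname{span}_K(\eta_1,\dots,\eta_\lambda)\Big\}$$
is zero. For $c\in\mathcal C$, applying the $\mathcal L_\partial$ shows that the coefficients of the $\eta_k$ are constants. Exterior differentiation then gives
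$$\sum_ic_i\,\eta_i\wedge\omega_i=0.\tag{2}$$
Choose a $K$-linear functional $\xi$ on $\Omega$ that takes values in $\mathbb C$ on the $\eta_i$ and separates unequal ones. Contracting (2) with $\xi$ shows that $\mathcal C$ is invariant under $\operatorname{diag}(\xi(\eta_i))$.

If $\mathcal C\neq0$, it contains an eigenvector $c$, and all $\eta_i$ with $c_i\neq0$ equal one form $\eta$. By (2), $\sum_i c_i\omega_i=b\eta$ for some $b\in\mathbb C$. Fix $i_0$ with $c_{i_0}\ne0$ and put $x=a_{i_0}$. On the support of $c$ we have $a_i^2=x^2+\gamma_i$ for constants $\gamma_i$, which are nonzero for $i\ne i_0$. Define
$$z=\frac{b+\sum_i c_ih_i}{y_{i_0}},\qquad\alpha=\sum_i c_ie^{-\gamma_i}a_i .$$
The relation becomes $dz-2xz\,dx=d\alpha$. Since $\alpha$ is algebraic over $\mathbb C(x)$, we get $dz\in K\,dx$, so $z$ is algebraic over $\mathbb C(x)$ too.

Take the normalized trace to $\mathbb C(x)$. It commutes with $d/dx$ and kills $a_i$ for $i\ne i_0$, because $x^2+\gamma_i$ is not a square. We obtain a rational function $Z$ with $Z'-2xZ=c_{i_0}$. A pole of $Z$ would give a higher-order pole on the left, so $Z$ is a polynomial. Comparing degrees gives $Z=0$ and $c_{i_0}=0$, a contradiction. ∎

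Call $\mathcal W$ *reduced* if the columns of each $W^{(k)}$ are nonzero and pairwise distinct up to sign.

**Lemma A.2.** *Fix reduced weights of any widths. As functions of $X$, the entries of $H^{(0)},\dots,H^{(L)}$ are algebraically independent. The entries of $P^{(1)},\dots,P^{(L)}$ are nonconstant and pairwise distinct up to sign.*

*Proof.* Assume independence through layer $k-1$. For $i\le k$, the entry $P^{(i)}_{uj}$ is the linear form in $H^{(i-1)}$ with coefficients $S_u\otimes w_j$, where $w_j$ is column $j$ of $W^{(i)}$. By (S1), these forms are nonzero and distinct up to sign. Lemma A.1 with $r=N$ gives independence through layer $k$. ∎

## B Proof of the Threshold

Call $(X,\mathcal W)$ *regular* if all minors of every $W^{(k)}$ are nonzero and all the numbers $|P^{(k)}_{uj}|$ are distinct. By Lemma A.2, regular pairs form an open set with null complement. Their weights are reduced. Hats denote the quantities of a competing network on the same features.

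### B.1 Counting the Coincidences of a Competing Network

**Lemma B.1.** *Fix reduced weights $\mathcal W$. Let $M$ be an analytic submanifold of regular pairs $(X,\widehat{\mathcal W})$, of dimension $N+e$. Suppose that $X$ is a submersion on $M$ and that $\widehat H^{(L)}_{\mathcal B}=H^{(L)}_{\mathcal B}$ on $M$. Then at least one of the following holds.*

- *(a) $\widehat{\mathcal W}$ is constant and $\widehat H^{(L)}=H^{(L)}$ on $M$.*
- *(b) $d_L\rho(\mathcal B)+e\le p$.*

*Proof.* All quantities are functions on $M$. Let $F=\mathbb C(H^{(0)},\dots,H^{(L)})$. Its generators are algebraically independent by Lemma A.2, and we call them the *variables*.

A competing neuron $(k,u,j)$ is *old* if $\widehat P^{(k)}_{uj}$ is constant or equals, up to sign, an entry of some $P^{(i)}$. Otherwise it is *new*. By (1), the pre-activation and the value of an old neuron lie in $F$. Let $T_{kj}$ be the set of nodes $u$ for which $(k,u,j)$ is old.

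**Step 1: copied columns.** Say that layer $k$ is *standard* if
$$\widehat H^{(k)}=H^{(k)}\Pi+SH^{(k-1)}Q$$
for a signed permutation matrix $\Pi$ and a constant matrix $Q$. Layer $0$ is standard, with no second term.

Suppose layer $k-1$ is standard. Let $\hat w$ be column $j$ of $\widehat W^{(k)}$, and put $d=d_{k-1}$, $T=T_{kj}$ and $Z=S\widehat H^{(k-1)}$. For $u\in T$, the function $Z_u\hat w$ is a polynomial of degree at most one in the variables. Whenever $U$ indexes independent rows of $S$, the entries of $Z_U$ are linearly independent linear forms in the variables.

If $\rho(T)\le d$, then $\hat w$ satisfies $\rho(T)$ independent affine equations over $F$. Hence
$$\operatorname{td}(F(\hat w)/F)+\rho(T)\le d_{k-1}.\tag{3}$$

If $\rho(T)>d$, call the column *copied*. Choose $d+1$ nodes of $T$ with independent rows, and two different $d$-subsets $U,U'$ of them. Cramer's rule writes each entry of $\hat w$ as
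$$f/\det Z_U=f'/\det Z_{U'},$$
where $f$ and $f'$ are polynomials of degree at most $d$. The two determinants are non-proportional irreducible polynomials of degree $d$. Thus $\det Z_U$ divides $f$, and $\hat w$ is constant.

The corresponding column of $\widehat P^{(k)}$ is
$$SH^{(k-1)}\Pi\hat w+S^2H^{(k-2)}Q\hat w .$$
At $u\in T$ its first term is nonzero, so this entry must equal some $\pm P^{(k)}_{u'i}$. By (S1), $u'=u$, $\Pi\hat w=\pm w_i$ and $Q\hat w=0$. The entire column is therefore $\pm$ column $i$ of $P^{(k)}$.

By regularity, different copied columns correspond to different indices $i$. If all columns of layer $k$ are copied, (1) shows that layer $k$ is standard. If this happens in every layer, equality of the outputs at one batch node forces $\Pi=I$ and $Q=0$ in layer $L$, and (a) holds.

Otherwise, let $l$ be the first layer with a column that is not copied. Let $J_l$ be the set of such columns, and put $s=|J_l|$. For $k>l$, let $J_k$ consist of all $d_k$ columns.

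**Step 2: a potential.** Put $E_{l-1}=F$ and $\delta_{l-1}=0$. For $k\ge l$, let $\nu_k$ be the number of new neurons in layer $k$, and define
$$G_k=E_{k-1}(\widehat W^{(k)}),\qquad E_k=G_k(\widehat H^{(k)}),$$
$$t_k=\operatorname{td}(G_k/E_{k-1}),\qquad\kappa_k=\nu_k-\operatorname{td}(E_k/G_k),\qquad o_k=\sum_{j\in J_k}\rho(T_{kj}),$$
$$\delta_k=\operatorname{td}(E_k/F)-\sum_{i=l}^k\nu_i=\delta_{k-1}+t_k-\kappa_k .$$

Apply Lemma A.1 to $E_k$, using all pre-activations of $\mathcal W$ and those of the new neurons through layer $k$. They are nonconstant and distinct up to sign, by Lemma A.2, regularity and the definition of new. Taking $r=N$ gives $\delta_k\ge0$. Since $E_L$ contains all entries of $X$ and $\widehat{\mathcal W}$, taking $r=N+e$ gives $\delta_L\ge e$.

Our potential is
$$\Psi_k=\delta_{k-1}+t_k+o_k=\delta_k+\kappa_k+o_k .$$
Summing (3) over $J_l$ gives
$$\Psi_l\le s\,d_{l-1}.\tag{4}$$

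In the last layer, the value of every new neuron at a batch node lies in $F$. Hence $\kappa_L\ge\sum_{j\in J_L}|\mathcal B\setminus T_{Lj}|$. Since $|\mathcal B\setminus T|+\rho(T)\ge\rho(\mathcal B)$ for every $T$,
$$\Psi_L\ge e+|J_L|\,\rho(\mathcal B).\tag{5}$$
If $l=L$, multiplying (4) and (5) by $d_L/s\ge1$ proves (b). Assume now that $l<L$.

**Step 3: growth across one layer.** Fix $l\le k<L$ and put $r=\min(|J_k|,d_{k+1})$. We claim that
$$\Psi_{k+1}\le p_{k+1}+\frac{d_{k+1}}r\Psi_k.\tag{6}$$

Choose a transcendence basis of $G_{k+1}/E_k$ among the entries of $\widehat W^{(k+1)}$. For a set $C$ of $r$ columns of this matrix, let $t(C)$ count the basis elements in those columns, and put $o(C)=\sum_{j\in C}\rho(T_{k+1,j})$. Let $G'$ be $G_k$ with the entries of those columns adjoined.

Each old neuron $(k+1,u,j)$ with $j\in C$ gives an affine equation over $G'$ for the columns $J_k$ of $\widehat H^{(k)}$. Its coefficient array is $S_u\otimes\hat w_j|_{J_k}$. By regularity, the vectors $\hat w_j|_{J_k}$ for $j\in C$ are independent. These arrays therefore span a space of dimension $o(C)$.

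Now keep only the coefficients of the new neurons, since the old values lie in $F$. An array becomes zero only if, for every $i\in J_k$, its $i$-th column is supported on $T_{ki}$. Each such column lies in the row space of $S$. By (S2), the vectors of that row space supported on a set $T$ form a space of dimension
$$\rho(\mathcal V)-\rho(\mathcal V\setminus T)\le\rho(T).$$
The restriction thus loses at most $o_k$ dimensions. The $\nu_k$ new values consequently satisfy at least $o(C)-o_k$ independent affine equations over $G'$.

Adjoining the new values and the columns $C$ in the two possible orders gives
$$\nu_k-\kappa_k+t(C)\le\operatorname{td}\big(G'(\widehat H^{(k)})/G_k\big)\le rd_k+\nu_k-o(C)+o_k .$$
Hence $t(C)+o(C)\le rd_k+\kappa_k+o_k$. Averaging over all $r$-subsets $C$ yields
$$t_{k+1}+o_{k+1}\le p_{k+1}+\frac{d_{k+1}}r(\kappa_k+o_k).$$
Adding $\delta_k\ge0$ proves (6).

For $k=l$, (4) and (6) give
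$$\Psi_{l+1}\le p_{l+1}+\max(s,d_{l+1})\,d_{l-1}\le p_{l+1}+p_l.$$
For $k>l$ we have $r=d_{k+1}$, so $\Psi_{k+1}\le\Psi_k+p_{k+1}$. Therefore $\Psi_L\le p$, and (5) gives (b). ∎

### B.2 Proof of Theorem 4.2

There are finitely many batches and nodes, so we may treat them separately. Write $H=H^{(L)}$.

**The Jacobian rank.** Let $r_{\mathcal B}$ be the maximal rank of $\partial H_{\mathcal B}/\partial\mathcal W$. By analyticity, it is attained on an open set of pairs $(X,\mathcal W)$ with null complement. We show that
$$r_{\mathcal B}=\min\{p,\ d_L\rho(\mathcal B)\}.\tag{7}$$
The upper bound holds because each column of $P^{(L)}_{\mathcal B}$ lies in a fixed space of dimension $\rho(\mathcal B)$.

Take a regular pair $(X_0,\mathcal W)$ of maximal rank. Choose $r_{\mathcal B}$ coordinates $f$ of $H_{\mathcal B}$ with independent weight gradients there. By the constant rank theorem, $H_{\mathcal B}$ is locally a function of $(X,f)$. Near $(X_0,\mathcal W)$, the equations $f(X,\widehat{\mathcal W})=f(X,\mathcal W)$ therefore define a manifold as in Lemma B.1, with $e=p-r_{\mathcal B}$. Case (a) gives $e=0$, and case (b) gives $r_{\mathcal B}\ge d_L\rho(\mathcal B)$. This proves (7).

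**Part 1.** Call $\widehat{\mathcal W}$ a *false match* for $(X,\mathcal W)$ if $\widehat H_{\mathcal B}=H_{\mathcal B}$ but $\widehat H\ne H$.

Fix reduced $\mathcal W$. The features admitting a false match with $(X,\widehat{\mathcal W})$ regular form a null set. Otherwise (Sub) would give a manifold violating both alternatives of Lemma B.1. The set of all pairs $(X,\mathcal W)$ admitting such a match is a countable union of compact sets, so it is measurable. It is null by Fubini's theorem.

It remains to exclude irregular competitors. For almost every $X$, they form a null subset of $\mathbb R^p$. Its image under $H_{\mathcal B}$ has zero $p$-dimensional Hausdorff measure. By (7), $H_{\mathcal B}$ is an immersion, hence locally bi-Lipschitz, at almost every weight. The preimage of that image is therefore null.

Thus, for almost every $X$, almost every $\mathcal W$ has no false match. On these weights, $g(H_{\mathcal B})=H$ is well defined.

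**Part 2.** For $v\notin\operatorname{cl}(\mathcal B)$, (7) gives $r_{\mathcal B\cup\{v\}}>r_{\mathcal B}$. For almost every $X$, both ranks are attained at almost every weight. Suppose $\mathcal B$ determines $v$ on a set $\Theta$ of positive measure, and take a density point of $\Theta$ at which both are attained.

Near this point, $H_{\mathcal B}$ is a function of $r_{\mathcal B}$ of its coordinates $f$. Moreover, some coordinate $h$ of $H_v$ makes $(f,h)$ a submersion. Take a compact subset of $\Theta$ of positive measure in this neighborhood. Its image under $(f,h)$ is a compact graph of a function, hence null. Preimages of null sets under a submersion are null, a contradiction. ∎

## C Proof for All Weights

In this section $\sigma=\operatorname{erf}$. The weights may now be degenerate, so we cannot use regularity.

**Lemma C.1.** *Fix reduced weights of any widths with $d_L=1$. If $P^{(L)}_{\mathcal B}=0$ on an analytic submanifold $M\subseteq\mathbb R^N$ of features, then $\operatorname{codim}M\ge\rho(\mathcal B)$.*

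*Proof.* For $0\le k<L$, let $\mathcal R_k\subseteq\mathbb R^{n\times d_k}$ consist of the arrays $R$ for which $\langle R,H^{(k)}\rangle$ equals, on $M$, an affine function of the earlier layers. Put $\mathcal D_k=\mathcal R_k^\perp$. Adjoining $H^{(k)}$ raises the transcendence degree by at most $\dim\mathcal D_k$.

Call a neuron *redundant* if its pre-activation on $M$ is constant or equals, up to sign, one from an earlier layer. Put $\mathcal U_0=\mathbb R^{n\times d_0}$. For $k\ge1$, define $\mathcal U_k\subseteq\mathbb R^{n\times d_k}$ by the equations

- $x_\alpha=0$ for each redundant neuron $\alpha$;
- $x_\alpha=\pm x_\beta$ whenever $P^{(k)}_\alpha=\pm P^{(k)}_\beta$ on $M$, with the same sign.

Since $\sigma$ is odd, each of these equations lies in $\mathcal R_k$. Composed with $x\mapsto SxW^{(k)}$, each lies in $\mathcal R_{k-1}$. Hence
$$\mathcal D_k\subseteq\mathcal U_k,\qquad S\mathcal D_{k-1}W^{(k)}\subseteq\mathcal U_k.\tag{8}$$
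Also, $\mathcal U_k$ is closed under entrywise odd powers.

For $k\geq1$, $\dim\mathcal U_k$ counts the non-redundant pre-activations of layer $k$ up to sign. Lemma A.1 therefore gives
$$\sum_{k=0}^{L-1}\dim\mathcal D_k\ge\dim M+\sum_{k=1}^{L-1}\dim\mathcal U_k.$$
With $c_k=\dim\mathcal U_k-\dim\mathcal D_k$, this reads
$$c_0+\dots+c_{L-1}\le\operatorname{codim}M.\tag{9}$$

Call a row vector $\theta\in\mathbb R^{d_k}$ *separating* if the entries of $\theta W^{(k+1)}$ are nonzero and have distinct absolute values. We construct separating vectors $\theta_k$ and subspaces $Y_k\subseteq\mathbb R^n$ with
$$Y_k\otimes\theta_k\subseteq\mathcal D_k,\qquad\dim SY_k\ge\rho(\mathcal V)-c_0-\dots-c_k.\tag{10}$$
A separating $\theta_0$ exists because the weights are reduced. Take $Y_0=\{y:y\otimes\theta_0\in\mathcal D_0\}$.

Given $Y_{k-1}$ and $\theta_{k-1}$, put $Z=SY_{k-1}$ and $\phi=\theta_{k-1}W^{(k)}$. For every fixed $w\neq0$, the sum $\sum_jw_j\phi_j^m$ is nonzero for all large $m$, since the $|\phi_j|$ are distinct and positive. Apply this to the columns of $W^{(k+1)}$ and to their pairwise sums and differences. It shows that the entrywise power $\theta_k=\phi^{\circ m}$ is separating for some odd $m$.

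Let $Y'=\operatorname{span}\{z^{\circ m}:z\in Z\}$. By (8) and closure under odd powers, $Y'\otimes\theta_k\subseteq\mathcal U_k$. Each nonzero $z\in Z$ satisfies $z^\top\Lambda z^{\circ m}>0$, so the $\Lambda$-orthogonal projection of $Y'$ to $Z$ is onto. By (S3), $\ker S$ is $\Lambda$-orthogonal to $Z\subseteq\operatorname{im}S$. Consequently $\dim SY'\ge\dim Z$.

The subspace $Y_k=\{y\in Y':y\otimes\theta_k\in\mathcal D_k\}$ has codimension at most $c_k$ in $Y'$. This proves (10).

Finally, $S_u\otimes W^{(L)}\in\mathcal R_{L-1}$ for $u\in\mathcal B$, and $\theta_{L-1}W^{(L)}\ne0$. Every vector of $SY_{L-1}$ therefore vanishes on $\mathcal B$, so $\dim SY_{L-1}\le\rho(\mathcal V)-\rho(\mathcal B)$. Combining this with (9) and (10) proves the lemma. ∎

**Proof of Theorem 4.3.** For part 2, set all but the first column of $W^{(L)}$ to zero and apply Theorem 4.2 with $d_L=1$.

For part 1, suppose two networks agree on $\mathcal B$ but differ at some node, in column $j$. Since erf is injective, $f=P^{(L)}_{\cdot j}-\widehat P^{(L)}_{\cdot j}$ satisfies $f_{\mathcal B}=0$ and $f\ne0$. This vector depends on $2q$ weights $\vartheta$ and is jointly linear in the two last-layer columns. Normalizing that pair to unit length confines $\vartheta$ to a manifold of dimension $2q-1$.

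Suppose such a $\vartheta$ exists for a non-null set of $X$. By (Sub), there is a local analytic choice $X\mapsto\vartheta(X)$. By the constant rank theorem, this choice is constant on a submanifold $M$ of codimension at most $2q-1$.

For that constant value, placing the two networks side by side expresses $f$ as the last pre-activation of a single network. Starting from its first layer, delete hidden neurons with zero incoming column. Merge hidden neurons whose incoming columns agree up to sign, adding their signed outgoing rows. These operations preserve $f$ because $\sigma$ is odd. Since $f\not\equiv0$, no layer becomes empty and the last column stays nonzero, so the result is reduced. Lemma C.1 gives $\rho(\mathcal B)\le2q-1$, a contradiction. ∎

## D Proofs for Section 5

**Proof of Theorem 5.1.** Fix a degree bound, and let $\mu_1,\dots,\mu_m$ be the monomials up to that degree in the entries of $H^{(L)}$. Choose reduced weights $\mathcal W_1,\dots,\mathcal W_m$ whose first-layer columns are all distinct up to sign. Placed side by side, they form a reduced network. By Lemma A.2,
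$$\det\big[\mu_i(H^{(L)}(X,\mathcal W_j))\big]_{i,j}$$
is a nonzero analytic function of $X$. For almost every $X$, these determinants are nonzero for all degree bounds simultaneously.

Fix such an $X$. A polynomial in $H^{(L)}$ that vanishes on a positive-measure set of weights vanishes for all weights, by analyticity. It then vanishes at every $\mathcal W_j$, so it is the zero polynomial. However, the graph of a semialgebraic map lies in the zero set of a nonzero polynomial. ∎

**Proof of Proposition 5.2.** By (S3), $S^L$ and $S$ have the same image. Since $v\notin\operatorname{cl}(\mathcal B)$, there is an $x$ such that $y=S^Lx$ has $y_{\mathcal B}=0$ and $y_v=1$. Let the first two feature columns be $\mathbf 1$ and $\mathbf 1+\varepsilon x$, with $\varepsilon>0$ small enough that both are positive.

Let each layer before the last pass on these two channels with identity weights. Let every column of $W^{(L)}$ be $(-1-\varepsilon',1,0,\dots,0)^\top$. Every column of $P^{(L)}$ then equals $\varepsilon y-\varepsilon'S^L\mathbf 1$. For small $\varepsilon'>0$, it is negative on $\mathcal B$ and positive at $v$.

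These signs persist on an open neighborhood of the features and weights. There $H^{(L)}_{\mathcal B}=0$, whereas $H^{(L)}_v$ is a nonzero linear function of $W^{(L)}$. It therefore equals $g(0)$ only on a null set of weights. ∎

## E Limitations

Our positive results concern existence. The map $g$ depends on the whole graph, and we bound neither its cost nor its sensitivity to noise. Theorem 5.1 concerns exact equality, so it is consistent with the small approximation errors that Shi et al. report for TOP.

The results hold for almost all features. This covers arbitrarily small continuous perturbations of discrete features, but not necessarily the discrete features themselves. We assume no biases and non-increasing hidden widths. Theorem 4.3 is proved only for erf and leaves a factor of two. Finally, our method does not cover tanh: Lemma A.1 fails for it, because $\tanh 2a$ is a rational function of $\tanh a$.
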